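# A short proof of Hartvigsen's theorem on planar multiterminal cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a connected plane graph with positive edge weights and a set $V'$ of terminals. A theorem of Hartvigsen builds a minimum weight edge set separating the terminals from two ingredients. The first is a minimum spanning forest of paths on the branch nodes of an optimal solution in the dual graph. The second is a minimal collection of min cuts, for all pairs of terminals, in the graph that remains. We give a short proof of this theorem, allowing ties and crossing cuts. It consists of a parity argument and an induction on the leaves of a forest, and uses no matroids, vector space bases or uncrossing. Separately, for 2-connected plane graphs, we give a short proof of the two optimality assertions in Hartvigsen's second, matroidal, theorem. An example shows that its third assertion can fail when the optimum is not unique.

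## 1

Suppose the edges of a graph $G=(V,E)$ carry positive weights, and call the nodes of a set $V'\subseteq V$ *terminals*. A *$V'$-cut* is a set of edges whose deletion leaves no path between two terminals, and a *min $V'$-cut* is one of least total weight. Dahlhaus et al. [4] showed that finding a min $V'$-cut is NP-hard already for three terminals, but takes polynomial time when $G$ is planar and $k=|V'|$ is fixed. Their planar algorithm guesses the *topology* of an optimal solution, that is, its branch nodes in the dual graph, grouped by blocks. It joins these nodes by minimum spanning trees, and then completes the solution by a search that is exponential in $k$.

Hartvigsen [7, Theorem 2.2] showed that this last search is unnecessary. Once the spanning trees are deleted, any minimal collection containing a min cut for each pair of terminals completes an optimal solution. The algorithm of Gomory and Hu [6] finds such a collection. This is the first main theorem of [7], and we restate it as Theorem 2.2 below.

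The original proof takes several steps. Optimal solutions are first identified with minimum weight bases of a matroid of paths and cycles, which is the second main theorem of [7]. The greedy algorithm then shows that some minimum basis contains the given spanning forest. After that forest is contracted, a theorem of Hartvigsen and Margot [8] on non-crossing cuts is applied. Finally, an uncrossing argument handles arbitrary minimal collections. We know of no other proof.

Our proof is a direct comparison of weights. The weight of a minimal collection of min cuts is a sum of min cut values over the edges of a forest on the terminals. We strip the leaves of this forest one at a time. For each leaf we remove one path or cycle from a fixed optimal solution, and parity shows that it can be chosen heavy enough to pay for the corresponding min cut. What survives still connects the branch nodes of each block, so it pays for the spanning trees. Apart from elementary facts on blocks and cycles, we use only the duality of cycles and cuts.

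Several ingredients have earlier sources. Topologies, their spanning trees, and the idea of treating the terminals one at a time come from [4]. Parities of crossings with a path are used in [7, Section 6]. Our Proposition 3.1 is a form of the classical argument that $k$ terminals have at most $k-1$ distinct min cut values; see [6], Hassin [9], and Cheng and Hu [1]. The new step is the induction in Section 4.

Later work on the planar problem has concentrated on running times, which we do not improve. An algorithm proposed by Yeh [13] was shown to be incorrect by Cheung and Harvey [2]. Klein and Marx [10] obtained time $2^{O(k)}|V|^{O(\sqrt{k})}$, and Marx [11] showed that the exponent is essentially optimal under the Exponential Time Hypothesis. For extensions to surfaces and to terminals on few faces, see [3] and [12].

Section 2 fixes terminology and states the theorem. Section 3 contains the one fact about cut collections that we need, and Section 4 proves the theorem. Section 5, which is not needed for that proof, treats the second theorem of [7].

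## 2

We begin with terminology. Graphs may have loops and parallel edges. A loop, or a pair of parallel edges, counts as a cycle, and a loop is a block by itself. We identify paths and cycles with their edge sets, and components with their node sets.

For $F\subseteq E$, let $w(F)$ be the weight of $F$ and let $G-F=(V,E\setminus F)$. The weight $w(\mathbf F)$ of a collection $\mathbf F$ of edge sets is the sum of the weights of its members. For $S\subseteq V$, the *coboundary* $\delta(S)$ is the set of edges of $G$ with exactly one end in $S$.

Let $G$ be a connected plane graph. Its dual $G^d$ has the same edge set $E$. Call a set of edges *even* if every node of $G^d$ has even degree in it or, equivalently, if it is a disjoint union of cycles of $G^d$. We use two standard facts. The first is the duality of cycles and cuts (see [5, Sections 1.9 and 4.6]).

(2.1) A set of edges is even if and only if it equals $\delta(S)$ for some $S\subseteq V$.

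(2.2) An $s$–$t$ path of $G$ has an odd number of edges in $\delta(S)$ if and only if $S$ contains exactly one of $s$ and $t$.

Let $C$ be a min $V'$-cut, and let $H$ be the subgraph of $G^d$ formed by $C$. (In [7], $C$ is described dually, as a lightest set separating the regions of $G^d$ that correspond to $V'$.) By minimality, each edge of $C$ joins two different components of $G-C$. It therefore lies in a coboundary contained in $C$ and hence, by (2.1), on a cycle of $H$. So $H$ has no bridges.

Let $H_1,\dots,H_p$ be the blocks of $H$ that are not cycles, and let $N_i$ be the set of nodes of degree at least three in $H_i$. The family $T=\{N_1,\dots,N_p\}$ is the *topology* of $C$. An *optimal topology* is the topology of some min $V'$-cut.

Each $H_i$ is a subdivision of a connected loopless graph $K_i$ with node set $N_i$. We identify each edge of $K_i$ with the path of $H_i$ that subdivides it. These paths, together with the blocks of $H$ that are cycles, are the *pieces* of $C$. The pieces partition $C$; this partition is called the decomposition in [7].

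**Proposition 2.1.** *If $\delta(S)\subseteq C$, then $\delta(S)$ is a disjoint union of pieces. Each of these pieces that is an edge of some $K_i$ lies on a cycle of $K_i$ all of whose pieces are contained in $\delta(S)$.*

**Proof.** By (2.1), $\delta(S)$ is a disjoint union of cycles of $H$. A cycle lies in a single block, so it either is a piece or subdivides a cycle of some $K_i$. □

A *spanning $T$-forest* is a collection of paths obtained as follows. For each $i$, choose a tree with node set $N_i$, and for each edge $uv$ of this tree choose a $u$–$v$ path in $G^d$. The paths may intersect. For example, spanning trees of $K_1,\dots,K_p$ together form a spanning $T$-forest.

An *all $V'$-pairs min cut collection* of a graph is a collection of edge sets that includes a min $\{s,t\}$-cut for every two distinct terminals $s,t$. It is *minimal* if no proper subcollection has this property. If $s$ and $t$ lie in different components, their min cut is the empty set.

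We can now state the theorem, which is proved in Section 4. In [7] it is stated for 2-connected graphs.

**Theorem 2.2** (Hartvigsen [7, Theorem 2.2]). *Suppose $G=(V,E)$ is a connected plane graph with positive edge weights, $V'\subseteq V$, and $T$ is an optimal topology. Take any minimum weight spanning $T$-forest $\mathbf A$, and let $A$ be the union of its paths. Take any minimal all $V'$-pairs min cut collection $\mathbf B$ of $G-A$, and let $B$ be the union of its members. Then $A\cup B$ is a min $V'$-cut of $G$.*

## 3

The result of this section does not involve planarity. For a graph $G'$ with positive edge weights, write $\lambda(s,t)$ for the weight of a min $\{s,t\}$-cut of $G'$.

**Proposition 3.1.** *For every minimal all $V'$-pairs min cut collection $\mathbf B$ of $G'$, there is a forest $Y$ on the node set $V'$ with*
$$w(\mathbf B)=\sum_{st\in Y}\lambda(s,t).$$

**Proof.** By minimality, each $Q\in\mathbf B$ has a pair $y_Q$ of terminals for which $Q$ is the only min cut in $\mathbf B$. These pairs are distinct, and $w(Q)=\lambda(y_Q)$. Let them be the edges of $Y$.

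Suppose $Y$ has a cycle, and choose $y_Q$ on it with $w(Q)$ least. The ends of $y_Q$ lie in different components of $G'-Q$. Going around the rest of the cycle, we find another pair $y_{Q'}$ whose ends lie in different components of $G'-Q$. Since $w(Q)\le w(Q')=\lambda(y_{Q'})$, the set $Q$ is also a min cut for $y_{Q'}$. This contradicts the choice of $y_{Q'}$. □

## 4

We now prove Theorem 2.2, and we keep its notation. Fix a min $V'$-cut $C$ with topology $T$. Throughout this section, $\lambda$ refers to the graph $G-A$, while $\delta$ refers to $G$.

**Proposition 4.1.** *If $\delta(S)\subseteq C$, $t\in S$ and $s\in V\setminus S$, then $\delta(S)$ contains a piece $R$ with $w(R)\ge\lambda(s,t)$.*

**Proof.** By Proposition 2.1, $\delta(S)$ is a disjoint union of pieces, and it is non-empty because $G$ is connected. So we may assume that $\lambda(s,t)>0$, that is, that $G-A$ has an $s$–$t$ path $P$. By (2.2), $P$ has an odd number of edges in $\delta(S)$, and hence in some piece $R\subseteq\delta(S)$.

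If $R$ is a cycle, put $L=\emptyset$. Otherwise both ends of $R$ lie in one set $N_i$, so they are joined in $G^d$ by a path $L\subseteq A$. In both cases the symmetric difference $R\,\triangle\,L$ is even, so by (2.1) it equals $\delta(Z)$ for some $Z\subseteq V$.

Since $P$ avoids $L$, it has an odd number of edges in $\delta(Z)$. By (2.2), $Z$ contains exactly one of $s$ and $t$. Thus $\delta(Z)\setminus A=R\setminus A$ is an $\{s,t\}$-cut of $G-A$, and $\lambda(s,t)\le w(R)$. □

**Proposition 4.2.** *Every forest $Y$ on the node set $V'$ satisfies*
$$w(\mathbf A)+\sum_{st\in Y}\lambda(s,t)\le w(C).$$

**Proof.** By repeatedly removing a leaf, list the edges of $Y$ as $s_1t_1,\dots,s_mt_m$ so that $t_j$ is not an end of any later edge. Put $V_j=V'\setminus\{t_1,\dots,t_j\}$, so that $s_j,t_j\in V_{j-1}$. We construct sets $C=C_0\supseteq C_1\supseteq\dots\supseteq C_m$, each a union of pieces, with the following properties.

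(4.1) $C_j$ is a $V_j$-cut of $G$.

(4.2) For every $i$, the pieces contained in $C_j$ include a spanning tree of $K_i$.

(4.3) $w(C_{j-1})-w(C_j)\ge\lambda(s_j,t_j)$ for $j\ge1$.

The set $C_0=C$ satisfies (4.1) and (4.2). Given $C_{j-1}$, let $S$ be the component of $G-C_{j-1}$ containing $t_j$. Then $\delta(S)\subseteq C_{j-1}$, and $t_j$ is the only node of $V_{j-1}$ in $S$. By Proposition 4.1, there is a piece $R\subseteq\delta(S)$ with $w(R)\ge\lambda(s_j,t_j)$. Put $C_j=C_{j-1}\setminus R$. Then (4.3) holds.

To check (4.1), take an edge of $R$. It joins $S$ to another component $S'$ of $G-C_{j-1}$. By Proposition 2.1, $\delta(S')$ is a union of pieces, so it contains all of $R$. Hence every edge of $R$ joins $S$ to $S'$, and restoring $R$ merges these two components and no others. Since $S$ contains no node of $V_j$, (4.1) follows.

To check (4.2), suppose $R$ is an edge of $K_i$. By Proposition 2.1, it lies on a cycle of $K_i$ made of pieces contained in $\delta(S)\subseteq C_{j-1}$. Deleting an edge of a cycle keeps a graph connected, so (4.2) is preserved.

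By (4.2), the pieces in $C_m$ include a spanning $T$-forest. Pieces are disjoint and $\mathbf A$ has minimum weight, so $w(C_m)\ge w(\mathbf A)$. Adding the inequalities (4.3) to this one proves the proposition. □

**Proof of Theorem 2.2.** Any two terminals are separated in $G-A$ by a member of $\mathbf B$, so $A\cup B$ is a $V'$-cut of $G$. Apply Proposition 3.1 to $G'=G-A$, and apply Proposition 4.2 to the resulting forest $Y$. This gives
$$w(C)\le w(A\cup B)\le w(\mathbf A)+w(\mathbf B)=w(\mathbf A)+\sum_{st\in Y}\lambda(s,t)\le w(C).$$
Hence $A\cup B$ is a min $V'$-cut. □

Equality holds throughout the last display, and the weights are positive. This gives the following corollary, whose first part is Corollary 8.1 of [7].

**Corollary 4.3.** *Under the hypotheses of Theorem 2.2, all minimal all $V'$-pairs min cut collections $\mathbf B$ of $G-A$ have the same weight, namely $w(C)-w(\mathbf A)$. Moreover, the paths of $\mathbf A$ and the cuts of $\mathbf B$ are pairwise edge disjoint.*

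**Observation 4.4.** In [7] the sets $N_i$ are treated as a partition, although two blocks may share a branch node. Our definitions allow such overlaps. One could instead merge overlapping sets to obtain a partition. The proof is then unchanged, since $A$ still connects each $N_i$, and spanning trees of the $K_i$ together still contain a spanning $T$-forest.

## 5

In this last section we turn to the second theorem of [7], which we state for the dual graph. Let $G$ be a loopless 2-connected plane graph with positive edge weights, let $|V'|\ge2$, and let $T$ be an optimal topology. Regard edge sets as vectors over GF(2).

A *$U(T)$-path* is a path of $G^d$ whose two ends lie in the same set $N_i$. Let $W$ be the space spanned by the cycles of $G^d$ and the $U(T)$-paths. The faces of $G^d$ are the sets $\delta(v)=\delta(\{v\})$ for $v\in V$. Put $X=\{\delta(v):v\in V\setminus V'\}$. An *extension* of $X$ is a collection of cycles and $U(T)$-paths that completes $X$ to a basis of $W$.

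**Theorem 5.1** (Hartvigsen [7, Theorem 4.1, assertions (4.1) and (4.2)]). *Under these hypotheses:*

(5.1) *the pieces of any min $V'$-cut with topology $T$ form a minimum weight extension of $X$;*

(5.2) *the union of any minimum weight extension of $X$ is a min $V'$-cut.*

**Proof.** Let $C$ be a min $V'$-cut with topology $T$. Every component of $G-C$ contains exactly one terminal, since an edge leaving a component with no terminal could be dropped from $C$.

We first show that $X$ and the pieces span $W$. If $S$ is the component containing a terminal $t$, then
$$\delta(t)=\delta(S)+\sum_{v\in S\setminus\{t\}}\delta(v),$$
and $\delta(S)$ is a sum of pieces by Proposition 2.1. So $X$ and the pieces span every $\delta(v)$, and hence every even set by (2.1). A $U(T)$-path differs by an even set from a path of pieces with the same ends, so it is spanned too.

Next, a linear dependence among $X$ and the pieces says that some union of pieces equals $\delta(S)$ with $S\cap V'=\emptyset$. Then $\delta(S)\subseteq C$, so $S$ is a union of components of $G-C$. Each component contains a terminal, so $S=\emptyset$ and the dependence is trivial. Thus the pieces form an extension, of weight $w(C)$.

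Finally, let $\mathbf D$ be any extension, with union $D$. Suppose $G-D$ has a path $P$ between two terminals $s$ and $t$. Then $P$ has an even number of edges in each member of $X\cup\mathbf D$, and hence in each member of $W$. But $P$ has exactly one edge in $\delta(s)\in W$, a contradiction. So $D$ is a $V'$-cut and $w(\mathbf D)\ge w(D)\ge w(C)$. Both assertions follow. □

Theorem 4.1 of [7] makes a third assertion, that the cut in (5.2) again has topology $T$. When the min $V'$-cut is unique, this is immediate from (5.2). Without uniqueness it can fail.

**Example.** Let $G$ have nodes $a,b,c,x$ and edges $ab,bc,ax,bx,cx$, all of weight 1, and let $V'=\{a,b,c\}$. A min $V'$-cut consists of $ab$, $bc$ and two of the three edges at $x$. Draw $G$ as two triangles on opposite sides of $bx$. Let $f$, $g$ and $o$ be the dual nodes for the triangle $abx$, the triangle $bcx$ and the outer region.

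The min $V'$-cut $\{ab,ax,bx,bc\}$ has topology $T=\{\{f,o\}\}$, and its pieces are $\{ab\}$, $\{ax\}$ and $\{bx,bc\}$. Here $X=\{\delta(x)\}$, and
$$\{bc,cx\}=\{bx,bc\}+\{ax\}+\delta(x).$$
So $\{ab\}$, $\{ax\}$ and the dual cycle $\{bc,cx\}$ also form an extension of weight 4, which is the minimum. Their union consists of two cycles of $G^d$ meeting only at $o$. Its topology is therefore empty, and differs from $T$. Subdividing every edge of $G^d$ gives an example without parallel edges in the dual.

Our proof of Theorem 2.2 uses no part of this second theorem, and it holds whether or not the optimum is unique.
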